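# On the Logarithmic Cost of Linear Constraints in the Delay-Line LMS Algorithm with White Gaussian Input

Claude

*Autonomous unpublished manuscript*

*Abstract*—The mean-square theory of the constrained least mean-square algorithm assumes independent input vectors. We determine how far its predictions extend to a tapped delay line driven by unit-variance white Gaussian noise. Consider $L$ taps, $K$ constraints and a constant step-size $\mu$, and put $k=\min\{K,L-K\}$ and $\theta=\mu L\ln k/(2\pi)$. Let $\mu L\to0$ with $\mu\ge L^{-4}$. Up to a vanishing additive error, the worst constraints and starting point stretch the noise-free learning curve by the factor $1+\theta^2$. No choice of step-size avoids the loss: as $k\to\infty$, the worst-case time constant at the best step-size is asymptotic to $L\ln k/(2\pi)$, whereas the independence theory gives $O(L)$. If the system violates the constraints by a fixed amount, the noise variance is bounded and $\theta$ stays away from zero, then the worst-case steady-state bias is asymptotic to $\theta$ times that amount. The steady-state mean-square deviation can therefore tend to infinity while its predicted value tends to zero. One family of frequency-band constraints attains all these bounds.

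## I. Introduction

Linear equality constraints let an adaptive filter use what is known in advance about its target, such as its response at selected frequencies. The standard way to impose them is Frost's constrained least mean-square (CLMS) algorithm [1], which follows each LMS update by a projection onto the constraint set.

The mean behavior of the CLMS algorithm is studied in [1] and its misadjustment in [1], [2]. In [3], Arablouei, Doğançay, and Werner obtain its transient and steady-state mean-square deviation (MSD) for temporally independent Gaussian input vectors. For white input, their formulas depend on the constraint matrix only through its rank and the size of the constraint mismatch. They imply that correct constraints never slow the algorithm down, and that the steady-state MSD is small whenever the product of step-size and filter length is small.

In system identification, the input vectors usually come from a tapped delay line and are not independent. For the unconstrained algorithm, small-step analyses at a fixed filter length are given in [4], [5]. The exact moment recursions of [6]–[8] are practical only for short filters. In [9], inner products of successive input vectors are replaced by their expectations to obtain an approximate transfer function, and [10] develops a wave model of long filters. Delay lines are also known to bias the mean weights [6], [11]. To our knowledge, no earlier analysis determines the worst effect of constraints on the learning curve or the bias as the filter length grows.

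The closest mathematical results concern deterministic iterations. In [12], [13], the convergence of successive over-relaxation and Kaczmarz methods is bounded in terms of the logarithm of the dimension or rank, and [12] shows by example that a logarithm is needed. The logarithm arises from triangular truncation of a Gram matrix [14]. The same mechanism operates here, although the input is white and only the constraints can be chosen.

In this paper, we keep the white Gaussian distribution of each input vector and replace independence by the delay-line structure. With the notation of the abstract, we prove three results.

1. For $L^{-4}\le\mu\le c_0/L$, where $c_0$ is a small absolute constant, an explicit recursion gives the noise-free MSD under correct constraints to within $O(\mu L)$. For a unit initial deviation and $k\ge4$, its worst case is $\exp(-2\mu n/(1+\theta^2))+O(\mu L)$ (Theorem 1).
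2. If the constant step-size is optimized over all positive values, the same worst case is $\exp(-2\pi n/(L\ln k))+O((\ln k)^{-1/2})$ for $n\ge10L$ (Theorem 2).
3. In the step-size range of the first result, the worst-case squared steady-state bias is $\theta^2$ times the squared mismatch, up to an explicit error. The same holds for the steady-state MSD, with a further error proportional to $(\mu L)^2\ln L$ in the upper bound (Theorem 3).

The main tool is a rigorous form of the replacement used in [9], with an error bound that is uniform in the length and the constraints. We combine it with energy conservation arguments of the kind used in [3], [15].

## II. Algorithm

The observations are $y_n=\mathbf x_n^\top\mathbf h+v_n$, with $\mathbf h\in\mathbb R^L$. The estimates must satisfy $\mathbf C^\top\mathbf w_n=\mathbf f$, where $\mathbf C\in\mathbb R^{L\times K}$ has rank $K<L$. Starting from a deterministic feasible $\mathbf w_0$, the CLMS algorithm computes

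$$\mathbf w_n=\mathbf P[\mathbf w_{n-1}+\mu(y_n-\mathbf x_n^\top\mathbf w_{n-1})\mathbf x_n]+\mathbf q. \tag{1}$$

Here, $\mathbf P$ is the orthogonal projector onto the kernel of $\mathbf C^\top$ and $\mathbf q=\mathbf C(\mathbf C^\top\mathbf C)^{-1}\mathbf f$. We include the unconstrained algorithm as the case $K=0$, $\mathbf P=\mathbf I$, $\mathbf q=\mathbf 0$.

## III. Analysis

We make the following assumptions throughout.

*A1*: $\mathbf x_n=[x(n),\dots,x(n-L+1)]^\top$, where the samples $x(j)$, $j\in\mathbb Z$, are independent standard Gaussian variables.

*A2*: The $v_n$ are independent zero-mean Gaussian variables with variance $\eta\ge0$, independent of the input.

The optimal feasible filter is $\mathbf g=\mathbf P\mathbf h+\mathbf q$. Define the deviation $\mathbf d_n=\mathbf w_n-\mathbf g$, which lies in the range of $\mathbf P$, and the mismatch $\mathbf e=\mathbf h-\mathbf g$, which can be any vector in its kernel. Then (1) becomes

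$$\mathbf d_n=\mathbf d_{n-1}-\mu\mathbf u_n(\varepsilon_n-v_n),\qquad \mathbf u_n=\mathbf P\mathbf x_n,\qquad \varepsilon_n=\mathbf x_n^\top(\mathbf d_{n-1}-\mathbf e). \tag{2}$$

Put $\sigma^2=\|\mathbf e\|^2+\eta$. If the vectors $\mathbf x_n$ were independent, [3, eq. (11)] would give

$$E\|\mathbf d_n\|^2=[1-2\mu+\mu^2(L-K+2)]\,E\|\mathbf d_{n-1}\|^2+\mu^2(L-K)\sigma^2. \tag{3}$$

We use the parameters

$$c=\mu L,\quad k=\min\{K,L-K\},\quad \ell=\frac{\ln k}{2\pi},\quad \theta=c\ell,\quad \gamma=\sqrt{1+\theta^2},\quad \lambda=\frac{\mu}{\gamma^2},$$

with $\ell=0$ when $K=0$. All constants in $O(\cdot)$ are absolute. Vector entries are numbered from $0$ to $L-1$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. Several results assume

$$L^{-4}\le\mu\le c_0/L, \tag{4}$$

where $c_0\le1/128$ is a sufficiently small absolute constant. Since (4) forces $L^3\ge1/c_0$, we may take $L$ large whenever it holds.

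Call a time $n$ *regular* if $\|\mathbf x_n\|^2\le6L/5$. The probability of an irregular time is exponentially small in $L$. If $\mu\ge L^{-4}$, any fixed positive power of this probability, multiplied by a fixed power of $L$, is therefore $O(c^2)$. When $\sigma=0$, (2) gives the energy relation

$$\|\mathbf d_n\|^2=\|\mathbf d_{n-1}\|^2-\mu(2-\mu\|\mathbf u_n\|^2)\varepsilon_n^2. \tag{5}$$

### A. Memory introduced by the constraints

For $j\ge1$, let

$$t_j=E[\mathbf u_n^\top\mathbf u_{n-j}]=\sum_a P_{a+j,a}.$$

Let $\mathbf T$ be the strictly lower triangular $L\times L$ matrix with $T_{ab}=t_{a-b}$ for $a>b$, and put $\mathbf A=\mathbf I+\mu\mathbf T$. Without constraints, $\mathbf T=\mathbf 0$. Suppose that $k\ge1$. Since $\mathbf P$ is a projector,

$$p(\omega):=\sum_{a,b}P_{ab}\,\mathrm e^{-\mathrm i(a-b)\omega}=L-K+2\sum_{j\ge1}t_j\cos j\omega\ \in[0,L]. \tag{6}$$

The norm of a Toeplitz matrix is at most the maximum modulus of its symbol. Thus $\|\mathbf T+\mathbf T^\top\|\le L$.

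For the skew part, we use the conjugate-function formula [16],

$$\sum_{j\ge1}t_j\sin j\omega=\frac1{4\pi}\int_0^\pi[p(\omega-\tau)-p(\omega+\tau)]\cot\frac\tau2\,d\tau.$$

Its modulus is at most $(2\pi)^{-1}\int_0^\pi|p(\omega-\tau)-p(\omega+\tau)|\,d\tau/\tau$. Replacing $p$ by $L-p$ if necessary, we may assume that $p$ has mean $k$.

Bernstein's inequality [16], applied to $p-L/2$, gives $|p'|\le L^2/2$. The range $\tau\le1/L$ thus contributes at most $L$ to the last integral. The range $1/L\le\tau\le k/L$ contributes at most $L\ln k$. The remaining range contributes at most $(L/k)\int_{-\pi}^{\pi}p=2\pi L$. Hence $\|\mathbf T-\mathbf T^\top\|\le2L(\ell+2)$.

A skew-symmetric $\mathbf W$ satisfies $\|\mathbf I+\mathbf W\|^2=1+\|\mathbf W\|^2$. Therefore, for all constraints and all $\boldsymbol\beta\in\mathbb R^L$,

$$\big|\boldsymbol\beta^\top\mathbf A\boldsymbol\beta-\|\boldsymbol\beta\|^2\big|\le\frac c2\|\boldsymbol\beta\|^2,\qquad \|\mathbf A\|\le\gamma(1+3c). \tag{7}$$

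### B. Band constraints

Let $k\ge4$, $M=\lfloor k/2\rfloor$ and $\omega_0=2\pi M/L\le\pi/2$. The real orthonormal Fourier basis consists of $\mathbf 1/\sqrt L$, the vectors

$$\boldsymbol\varphi_l[a]=\sqrt{2/L}\cos(2\pi la/L),\qquad \boldsymbol\psi_l[a]=\sqrt{2/L}\sin(2\pi la/L),\qquad 1\le l<L/2,$$

and, for even $L$, the normalized alternating vector. Let $\mathcal B=\{\boldsymbol\varphi_l,\boldsymbol\psi_l:1\le l<M\}$. We define the *band constraints* as follows.

- If $K\le L/2$, the kernel of $\mathbf P$ is spanned by $k$ basis vectors: those of $\mathcal B$, the vector $\boldsymbol\psi_M$, and one or two others different from $\mathbf 1/\sqrt L$ and $\boldsymbol\varphi_M$. Put $s=-1$.
- If $K>L/2$, the range of $\mathbf P$ is spanned by $k$ basis vectors: those of $\mathcal B$, the vectors $\mathbf 1/\sqrt L$ and $\boldsymbol\varphi_M$, and at most one other different from $\boldsymbol\psi_M$. Put $s=1$.

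These constraints prescribe a block of Fourier coefficients of the filter. Writing $\boldsymbol\varphi=\boldsymbol\varphi_M$ and $\boldsymbol\psi=s\boldsymbol\psi_M$, we have

$$\mathbf P\mathbf 1=\mathbf 1,\qquad \mathbf P\boldsymbol\varphi=\boldsymbol\varphi,\qquad \mathbf P\boldsymbol\psi=\mathbf 0. \tag{8}$$

Either $\mathbf I-\mathbf P$ or $\mathbf P$ differs by at most four rank-one projectors from the projector onto the frequencies $2\pi l/L$, $|l|\le M$. Each rank-one projector changes $t_j$ by at most one. For $1\le j<L$, it follows that

$$s\,t_j=\Big(1-\frac jL\Big)\frac{\sin((\omega_0+\pi/L)j)}{\sin(\pi j/L)}+O(1)=\frac{L\sin\omega_0j}{\pi j}+O(1).$$

The second equality uses the boundedness of $(1-\tau)/\sin\pi\tau-1/(\pi\tau)$ on $(0,1)$. For $0\le m<L$, we obtain

$$\sum_{j=1}^mt_j\mathrm e^{\mathrm i\omega_0j}=\frac{\mathrm isL}{2\pi}\sum_{j=1}^m\frac{1-\mathrm e^{2\mathrm i\omega_0j}}j+O(L)=\frac{\mathrm isL}{2\pi}\ln(1+\omega_0m)+O(L).$$

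Here, the terms with $j\le1/\omega_0$ have a bounded sum. The oscillating part of the other terms is bounded by Abel summation.

Since $k(m+1)/L\le1+\omega_0m\le1+\pi k$, the last display equals

$$\mathrm isL\ell+O\Big(L+L\ln\frac L{m+1}\Big).$$

Let $\mathbf J$ be the coordinate projector onto any index interval $[a_0,a_1]$, and put $\boldsymbol\zeta=\boldsymbol\varphi_M+\mathrm i\boldsymbol\psi_M$. For $a$ in this interval,

$$(\mathbf T^\top\mathbf J\boldsymbol\zeta)[a]=\boldsymbol\zeta[a]\sum_{j=1}^{a_1-a}t_j\mathrm e^{\mathrm i\omega_0j}.$$

As $L^{-1}\sum_{m<L}\ln^2(L/(m+1))=O(1)$, this gives

$$\|\mathbf J\mathbf A^\top\mathbf J\boldsymbol\zeta-(1+\mathrm is\theta)\mathbf J\boldsymbol\zeta\|=O(c).$$

Multiply by $1-\mathrm is\theta$ and take real parts. With $\mathbf r=\boldsymbol\varphi+\theta\boldsymbol\psi$, whose norm is $\gamma$, we conclude that

$$\gamma^2\boldsymbol\varphi^\top\boldsymbol\beta=\mathbf r^\top\mathbf J\mathbf A\boldsymbol\beta+O(c\gamma\|\boldsymbol\beta\|)\qquad\text{whenever }\mathbf J\boldsymbol\beta=\boldsymbol\beta. \tag{9}$$

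### C. Input-error correlation

Let $\mathcal F_n$ be generated by $x(j),v_j$ for $j\le n$. In this subsection, $E_j$ denotes either $E$ for every $j$, or $E[\,\cdot\mid\mathcal F_{j-L}]$ for every $j$.

Consider any adapted square-integrable sequences satisfying $\mathbf d_n=\mathbf d_{n-1}-\mu\mathbf u_n\xi_n$, and define $\varepsilon_n$ as in (2). Put

$$\boldsymbol\beta_j[a]=E_j[x(j)\xi_{j+a}],\qquad 0\le a<L.$$

The spaces $\{x(j)Y:\ Y\text{ is square-integrable and }\mathcal F_{j-L}\text{-measurable}\}$ are mutually orthogonal. Bessel's inequality therefore gives, for every square-integrable $V$,

$$\sum_jE\big(E_j[x(j)V]\big)^2\le EV^2. \tag{10}$$

For $n=j+a$, we have

$$\varepsilon_n=\mathbf x_n^\top(\mathbf d_{j-1}-\mathbf e)-\mu\sum_{m=j}^{n-1}\mathbf u_n^\top\mathbf u_m\,\xi_m.$$

Multiply by $x(j)$ and apply $E_j$. The quantity $E[x(j)x(l)\mid\mathcal F_{j-1}]$ is one for $l=j$ and zero otherwise. We get the exact identity

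$$(\mathbf A\boldsymbol\beta_j)[a]=(E_j\mathbf d_{j-1}-\mathbf e)[a]-\boldsymbol\rho_j[a]-E_j[x(j)(\varepsilon_{j+a}-\xi_{j+a})], \tag{11}$$

where

$$\boldsymbol\rho_j[a]=\mu\sum_{m=j}^{j+a-1}E_j\big[x(j)(\mathbf u_{j+a}^\top\mathbf u_m-t_{j+a-m})\xi_m\big].$$

We claim that, for arbitrary square-integrable $\xi_m$ of which only finitely many are nonzero,

$$\sum_jE\|\boldsymbol\rho_j\|^2=O(c^2)\sum_mE\xi_m^2. \tag{12}$$

By Jensen's inequality, it suffices to treat conditional $E_j$. The conditional Cauchy–Schwarz inequality shows that each $\boldsymbol\rho_j$ is square-integrable. Moreover,

$$\sum_jE\|\boldsymbol\rho_j\|^2=\mu\sum_mE[W_m\xi_m],$$

where

$$W_m=\sum_{j=m-L+1}^mx(j)\sum_{a>m-j}\boldsymbol\rho_j[a]\,(\mathbf u_{j+a}^\top\mathbf u_m-t_{j+a-m}).$$

Thus (12) follows from the Cauchy–Schwarz inequality once we show that $\sum_mEW_m^2=O(L^2)\sum_jE\|\boldsymbol\rho_j\|^2$.

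Fix $m$. The coefficients $\boldsymbol\rho_j$ in $W_m$ are $\mathcal F_{m-L}$-measurable. The vector $\mathbf y=(x(l))_{m-L<l<m+L}$ contains all the samples appearing explicitly in $W_m$ and is independent of $\mathcal F_{m-L}$. Write $\mathbf x_n=\mathbf S_n\mathbf y$ and $x(j)=\boldsymbol\delta_j^\top\mathbf y$, and set

$$\mathbf B_{jm}=\sum_{a>m-j}\boldsymbol\rho_j[a]\,\mathbf S_{j+a}^\top\mathbf P\mathbf S_m.$$

Then $W_m=\sum_jx(j)(\mathbf y^\top\mathbf B_{jm}\mathbf y-\operatorname{tr}\mathbf B_{jm})$. This is the sum of the cubic Wick polynomial with coefficients $\mathbf B_{jm}[l,l']$ and the linear form $\mathbf y^\top\sum_j(\mathbf B_{jm}+\mathbf B_{jm}^\top)\boldsymbol\delta_j$.

The two parts are orthogonal. The second moment of a cubic Wick polynomial is at most six times the sum of its squared coefficients [17]. Hence

$$E[W_m^2\mid\mathcal F_{m-L}]\le\sum_{j=m-L+1}^m\Big(6\|\mathbf B_{jm}\|_F^2+2L\|\mathbf B_{jm}^\top\boldsymbol\delta_j\|^2+2L\|\mathbf B_{jm}\boldsymbol\delta_j\|^2\Big). \tag{13}$$

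The vector $\mathbf S_{j+a}\boldsymbol\delta_j$ is the $a$th coordinate vector, so $\|\mathbf B_{jm}^\top\boldsymbol\delta_j\|\le\|\boldsymbol\rho_j\|$. For the other two terms, define

$$F_{j,b}(\omega)=\sum_{a>b}\boldsymbol\rho_j[a]\mathrm e^{\mathrm ia\omega},\qquad G_b(\omega)=\sum_aP_{ab}\mathrm e^{-\mathrm ia\omega}.$$

By (6), $\sum_b|G_b|^2=p\le L$. The only nonzero columns of $\mathbf B_{jm}$ are those indexed by $m-b$ with $0\le b<L$. Each is a convolution, with squared norm $(2\pi)^{-1}\int|F_{j,m-j}|^2|G_b|^2$. Consequently, $\|\mathbf B_{jm}\|_F^2\le L\|\boldsymbol\rho_j\|^2$ and

$$\sum_{m=j}^{j+L-1}\|\mathbf B_{jm}\boldsymbol\delta_j\|^2=\frac1{2\pi}\int\sum_b|F_{j,b}|^2|G_b|^2\le\frac L{2\pi}\int\max_b|F_{j,b}|^2=O(L)\|\boldsymbol\rho_j\|^2.$$

The last step is the Carleson–Hunt theorem [18]: the supremum of the moduli of the partial sums of a Fourier series has $L^2$ norm at most an absolute constant times that of the series. Summing (13) over $m$ now proves (12).

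### D. Mean-square stability

A rough stability estimate is needed to control irregular times. Assume (4), and let

$$\boldsymbol\Phi_{n,m}=(\mathbf I-\mu\mathbf u_n\mathbf u_n^\top)\cdots(\mathbf I-\mu\mathbf u_{m+1}\mathbf u_{m+1}^\top)\mathbf P.$$

The factor at time $l$ has norm at most $\kappa_l=\max\{1,\mu\|\mathbf x_l\|^2-1\}$. We have $\kappa_l\le\exp(\mu\|\mathbf x_l\|^2)$, and $\kappa_l=1$ unless $\|\mathbf x_l\|^2>2L/c$. Since $c\le1/128$,

$$E\kappa_l^{16L}\le1+\mathrm e^{-L/(4c)}E\,\mathrm e^{\|\mathbf x_l\|^2/4}\le1+\mathrm e^{-L}.$$

Within a residue class modulo $L$, the $\kappa_l$ are independent. Hölder's inequality over the classes gives

$$E\prod_{l=m+1}^n\kappa_l^{16}\le\exp\big((n-m)\mathrm e^{-L}\big).$$

Divide time into blocks of length $L^3$. Call a block *good* if all its times are regular and $\sum_l\mathbf x_l\mathbf x_l^\top\succeq L^3\mathbf I/2$. Each entry of this sum has variance at most $2L^3$. Markov's inequality for the squared Frobenius distance from $L^3\mathbf I$ shows that a block is good with probability at least $1/2$.

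Run (2) with $\sigma=0$ through a good block, starting from any unit vector $\mathbf d$ in the range of $\mathbf P$. Then

$$\mathbf x_l^\top\mathbf d=\varepsilon_l+\mu\sum_{l'<l}\mathbf u_l^\top\mathbf u_{l'}\varepsilon_{l'}.$$

The matrix of this linear system has norm at most $1+2cL^3\le L^3$, so $\sum_l\varepsilon_l^2\ge1/(2L^3)$. By (5), the transition matrix of the block has squared norm at most $1-1/(2L^7)$.

Let $H$ count the good blocks among every second complete block in $(m,n]$. Then

$$\|\boldsymbol\Phi_{n,m}\|^2\le\Big(1-\frac1{2L^7}\Big)^H\prod_l\kappa_l^2.$$

These blocks are independent, so

$$E\Big(1-\frac1{2L^7}\Big)^H\le\Big(1-\frac1{4L^7}\Big)^{(n-m)/(2L^3)-1}.$$

The Cauchy–Schwarz inequality now yields, for large $L$,

$$\big(E\|\boldsymbol\Phi_{n,m}\|^8\big)^{1/8}=O\big(\exp(-(n-m)/L^{11})\big). \tag{14}$$

It follows that $\mu\sum_{m\le n}\boldsymbol\Phi_{n,m}\mathbf u_m(\mathbf x_m^\top\mathbf e+v_m)$ converges in fourth mean to a stationary solution of (2), with

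$$\big(E\|\mathbf d_n\|^4\big)^{1/4}=O(L^{11}\sigma). \tag{15}$$

Every solution with a deterministic start approaches this one in fourth mean.

### E. Instantaneous MSD

Let $\sigma=0$ and $\|\mathbf d_0\|=1$. Fix $1\le N\le L^{12}$, and for now allow $L^{-4}\le\mu\le3/(2L)$.

Let $\hat{\mathbf d}_n$ be the sequence obtained by skipping the updates at irregular times and outside $[1,N]$. Thus $\hat{\mathbf d}_n=\mathbf d_0$ for $n\le0$ and $\hat{\mathbf d}_n=\hat{\mathbf d}_{n-1}-\mu\mathbf u_n\xi_n$. Here, $\xi_n=\mathbf x_n^\top\hat{\mathbf d}_{n-1}$ at regular times in $[1,N]$, and $\xi_n=0$ otherwise. By (5),

$$\|\hat{\mathbf d}_n\|\le1,\qquad D:=\mu\sum_nE\xi_n^2\le5,\qquad E\|\hat{\mathbf d}_N\|^2=1-2D+O(c). \tag{16}$$

Apply Section III-C to this sequence with $E_j=E$. Only indices $2-L\le j\le N$ can have $\boldsymbol\beta_j\neq\mathbf 0$. Let $\mathbf J_j$ project onto the coordinates $a$ with $1\le j+a\le N$, so that $\mathbf J_j\boldsymbol\beta_j=\boldsymbol\beta_j$. The indices with $\mathbf J_j=\mathbf I$ form an interval. We call the other indices, of which there are at most $2L$, *boundary indices*.

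Put $\mathbf m_n=\mathbf d_0-\mu\mathbf P\sum_{j\le n}\boldsymbol\beta_j$. The $a$th entry of $E[\mathbf x_l\xi_l]$ is $\boldsymbol\beta_{l-a}[a]$. Hence $E\hat{\mathbf d}_n-\mathbf m_n$ is $\mu\mathbf P$ times the vector with entries $\sum_{j=n-a+1}^n\boldsymbol\beta_j[a]$. Therefore,

$$\mathbf m_{1-L}=\mathbf d_0,\qquad \mathbf m_N=E\hat{\mathbf d}_N,\qquad \|E\hat{\mathbf d}_n-\mathbf m_n\|^2\le\mu^2L\sum_{j=n-L+1}^n\|\boldsymbol\beta_j\|^2.$$

By (10), $\mu\sum_j\|\boldsymbol\beta_j\|^2\le D$. It follows that $\|\mathbf m_n\|=O(1)$ and $\mu\sum_n\|E\hat{\mathbf d}_n-\mathbf m_n\|^2\le5c^2$.

In the rows selected by the $\mathbf J_j$, the last term of (11) comes only from irregular times. By (10), its squares sum to $O(c^2)$. Combining these facts with (11) and (12), we obtain

$$\mathbf m_j=\mathbf m_{j-1}-\mu\mathbf P\boldsymbol\beta_j,\qquad \mathbf J_j\mathbf A\boldsymbol\beta_j=\mathbf J_j\mathbf m_{j-1}+\boldsymbol\nu_j,\qquad \mu\sum_j\|\boldsymbol\nu_j\|^2=O(c^2). \tag{17}$$

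*Arbitrary constraints.* Assume (4). By (7) and (17),

$$\boldsymbol\beta_j^\top\mathbf m_{j-1}\le(1+c/2)\|\boldsymbol\beta_j\|^2+\|\boldsymbol\beta_j\|\|\boldsymbol\nu_j\|.$$

Summing $\|\mathbf m_j\|^2\ge\|\mathbf m_{j-1}\|^2-2\mu\boldsymbol\beta_j^\top\mathbf m_{j-1}$ gives $\|\mathbf m_N\|^2\ge1-2D-O(c)$. Together with (16) and Jensen's inequality, this shows that $E\|\hat{\mathbf d}_N\|^2=\|\mathbf m_N\|^2+O(c)$.

The vectors $\mathbf d_N$ and $\hat{\mathbf d}_N$ agree unless an irregular time occurs. By (14) and the Cauchy–Schwarz inequality, that event contributes $O(c)$. Thus

$$E\|\mathbf d_N\|^2=\|\mathbf m_N\|^2+O(c). \tag{18}$$

Next, let $\mathbf z$ be in the range of $\mathbf P$ and let $\mathbf A\boldsymbol\beta=\mathbf z+\boldsymbol\nu$. By (7),

$$\|\mathbf z-\mu\mathbf P\boldsymbol\beta\|^2\le\|\mathbf z\|^2-2\mu(1-c)\|\boldsymbol\beta\|^2+2\mu\|\boldsymbol\beta\|\|\boldsymbol\nu\|\le\|\mathbf z\|^2+\mu\|\boldsymbol\nu\|^2. \tag{19}$$

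Define $\mathbf z_n=(\mathbf I-\mu\mathbf P\mathbf A^{-1}\mathbf P)^n\mathbf d_0$, with $\mathbf z_n=\mathbf d_0$ for $n<0$. By (17) and (19), the non-boundary indices increase $\|\mathbf m_j-\mathbf z_j\|^2$ by $O(c^2)$ in total.

At a boundary index, $\mathbf z_j$ moves by $O(\mu)$. By (7) and (17), $\mathbf m_j$ moves by at most $2\mu(\|\mathbf m_{j-1}\|+\|\boldsymbol\nu_j\|)$. These displacements sum to $O(c)$. Hence $\|\mathbf m_N-\mathbf z_N\|=O(c)$.

Finally, $\|\mathbf A^{-1}\|\le1+c$ by (7). This bound, the bound on $\|\mathbf A\|$, and (19) with $\boldsymbol\nu=\mathbf 0$ give

$$(1-\mu(1+c))^{2n}\le\|\mathbf z_n\|^2\le\exp(-2\lambda n(1-7c)). \tag{20}$$

Uniformly in $n$, the two sides are $\mathrm e^{-2\mu n}+O(c)$ and $\mathrm e^{-2\lambda n}+O(c)$.

*Band constraints.* Return to the range $L^{-4}\le\mu\le3/(2L)$. Take $\mathbf d_0=\boldsymbol\varphi$ and put $\alpha_j=\boldsymbol\varphi^\top\mathbf m_j$. By (8), $\mathbf r^\top\mathbf J_j\mathbf m_{j-1}$ equals $\alpha_{j-1}$ at non-boundary indices and $\alpha_{j-1}+O(\gamma)$ at boundary indices. Equations (9) and (17) then give

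$$\alpha_j=(1-\lambda)\alpha_{j-1}+\frac\mu\gamma\,O\big(\|\boldsymbol\nu_j\|+c\|\boldsymbol\beta_j\|+1_{\{j\text{ boundary}\}}\big).$$

Solve this recursion and apply the Cauchy–Schwarz inequality, using $\sum_j(1-\lambda)^{2(N-j)}\le\min\{1/\lambda,N+L\}$. Since $\lambda L=c/\gamma^2$, we get

$$\alpha_N=\mathrm e^{-\lambda N}+O\Big(\frac c\gamma+c\min\{1,\sqrt{\lambda N}\}\Big). \tag{21}$$

Because $\|\hat{\mathbf d}_N\|\le1$, discarding the event that an irregular time occurs gives

$$E\|\mathbf d_N\|^2\ge E\|\hat{\mathbf d}_N\|^2-O(L^{-3})\ge\alpha_N^2-O(L^{-3}). \tag{22}$$

This step does not require mean-square stability.

Under (4) and for $n>L^{12}$, the quantities $E\|\mathbf d_n\|^2$, $\|\mathbf z_n\|^2$ and $\mathrm e^{-2\lambda n}$ are all $O(c)$, by (14) and (20). We have therefore proved the following.

**Theorem 1.** *Assume A1, (4), $\mathbf e=\mathbf 0$, $\eta=0$ and $\|\mathbf d_0\|=1$. For all constraints and all $n\ge0$,*

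$$E\|\mathbf d_n\|^2=\big\|[\mathbf I-\mu\mathbf P(\mathbf I+\mu\mathbf T)^{-1}\mathbf P]^n\mathbf d_0\big\|^2+O(c)$$

*and*

$$\exp(-2\mu n)-O(c)\le E\|\mathbf d_n\|^2\le\exp\Big(-\frac{2\mu n}{1+\theta^2}\Big)+O(c).$$

*If $k\ge4$, the band constraints with $\mathbf d_0=\boldsymbol\varphi$ attain the upper bound to within $O(c)$, for all $n$ simultaneously.*

### F. Best step-size

Keep $\sigma=0$. Let $\Delta_n(\mathbf P,\mu)$ be the maximum of $E\|\mathbf d_n\|^2$ over unit vectors $\mathbf d_0$ in the range of $\mathbf P$. Let $k\ge4$, $n\ge10L$ and $t=n/(L\ell)$.

We will determine $\sup_{\mathbf P}\inf_\mu\Delta_n$ to within $O(\ell^{-1/2})$. Letting $\mu\to0$ shows that this quantity lies in $[0,1]$, so we may assume that $\ell\ge1/c_0$.

The choice $\mu=1/(L\ell)$ satisfies (4) and has $\theta=1$. By Theorem 1, it gives $\Delta_n\le\mathrm e^{-t}+O(1/\ell)$ for all constraints.

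For the converse, take the band constraints. If $n>L^2$, then $\mathrm e^{-t}=O(\ell^{-1/2})$ and there is nothing to prove. For $n\le L^2$, we consider three ranges of the step-size.

If $\mu<L^{-4}$ and all times up to $n$ are regular, then $\|\mathbf d_n\|\ge(1-6c/5)^n=1-O(1/L)$. Hence $\Delta_n\ge1-O(1/L)$.

If $L^{-4}\le\mu\le3/(2L)$, then

$$\lambda n=\frac{t\theta}{1+\theta^2}\le\frac t2,\qquad \frac c\gamma\le\frac1\ell,\qquad c^2\lambda n\le\frac{ct}\ell.$$

Thus (21) gives $\alpha_n\ge\mathrm e^{-t/2}-O(\sqrt{(1+t)/\ell})$. Using $\alpha_n^2\ge2\alpha_n\mathrm e^{-t/2}-\mathrm e^{-t}$ in (22), we obtain $\Delta_n\ge\mathrm e^{-t}-O(\ell^{-1/2})$.

If $\mu>3/(2L)$, take $\mathbf d_0=\mathbf 1/\sqrt L$, which is allowed by (8). The variable $V=\mathbf d_0^\top\mathbf d_n$ is a polynomial in $n+L-1$ input samples. Its homogeneous part of top degree $2n$ is

$$(-\mu)^n\,\mathbf d_0^\top\mathbf u_n\mathbf u_n^\top\cdots\mathbf u_1\mathbf u_1^\top\mathbf d_0.$$

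Let $Y$ be the sum of these samples divided by $\sqrt{n+L-1}$. Then $E[V\mid Y]$ is a polynomial in $Y$. Its coefficient of $Y^{2n}$ is found by setting every sample in the last display to $1/\sqrt{n+L-1}$, and equals $(-c/(n+L-1))^n$.

By orthogonality of the Hermite polynomials, a monic polynomial of degree $2n$ in a standard Gaussian variable has second moment at least $(2n)!$. Therefore,

$$\Delta_n\ge EV^2\ge(2n)!\Big(\frac c{n+L}\Big)^{2n}\ge\Big(\frac{3n}{\mathrm e(n+L)}\Big)^{2n}\ge1,$$

because $n\ge10L$ and $30/11>\mathrm e$. The three ranges together prove our second result.

**Theorem 2.** *Assume A1, $\mathbf e=\mathbf 0$, $\eta=0$, $k\ge4$ and $n\ge10L$. With the supremum taken over all sets of $K$ independent constraints,*

$$\sup_{\mathbf P}\ \inf_{\mu>0}\ \Delta_n(\mathbf P,\mu)=\exp\Big(-\frac{2\pi n}{L\ln k}\Big)+O\Big(\frac1{\sqrt{\ln k}}\Big).$$

*The band constraints attain this value to within the stated error. For sufficiently large $k$, the step-size $\mu=2\pi/(L\ln k)$ achieves the upper bound for all constraints.*

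### G. Steady-state MSD

Assume (4), allow any $\mathbf e$ and $\eta$, and consider the stationary solution of Section III-D. Put $\xi_n=\varepsilon_n-v_n$. Equating the second moments of the two sides of (2) gives

$$2E\varepsilon_n^2+2E[\varepsilon_n\mathbf x_n^\top\mathbf e]=\mu E[\|\mathbf u_n\|^2\xi_n^2]\le\frac{6c}5(E\varepsilon_n^2+\eta)+O(c\sigma^2).$$

The last term covers irregular times, by (15) and the Cauchy–Schwarz inequality. Since $-2\varepsilon_n\mathbf x_n^\top\mathbf e\le\varepsilon_n^2+(\mathbf x_n^\top\mathbf e)^2$, it follows that

$$E\varepsilon_n^2\le\|\mathbf e\|^2+O(c\sigma^2). \tag{23}$$

Apply Section III-C with conditional $E_j$, and write $\bar{\mathbf d}_j=E[\mathbf d_{j-1}\mid\mathcal F_{j-L}]$. The noise $v_{j+a}$ contributes neither to $\boldsymbol\beta_j[a]$ nor to the last term of (11). By stationarity, (10)–(12) give

$$\mathbf A\boldsymbol\beta_j+\boldsymbol\rho_j=\bar{\mathbf d}_j-\mathbf e,\qquad E\|\boldsymbol\beta_j\|^2\le E\varepsilon_n^2,\qquad E\|\boldsymbol\rho_j\|^2=O(c^2\sigma^2). \tag{24}$$

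For the last bound, apply (12) with $\xi_m$ set to zero outside $[1,N]$, divide by $N$, and let $N\to\infty$.

The vectors $\bar{\mathbf d}_j$ and $\mathbf e$ are orthogonal. Hence (7), (23) and (24) give $E\|\bar{\mathbf d}_j\|^2+\|\mathbf e\|^2\le\gamma^2\|\mathbf e\|^2+O(c\gamma^2\sigma^2)$, and so

$$\|E\mathbf d_n\|^2\le E\|\bar{\mathbf d}_j\|^2\le\theta^2\|\mathbf e\|^2+O(c\gamma^2\sigma^2). \tag{25}$$

To bound the rest of the MSD, put $\mathbf X=[\mathbf x_{j-L+1},\dots,\mathbf x_{j-1}]$. Since conditional expectation is the best mean-square predictor,

$$E\|\mathbf d_{j-1}\|^2-E\|\bar{\mathbf d}_j\|^2\le E\|\mathbf d_{j-1}-\mathbf d_{j-L}\|^2\le\mu^2E\Big[\|\mathbf X\|^2\sum_{l=j-L+1}^{j-1}\xi_l^2\Big]. \tag{26}$$

The matrix $\mathbf X$ is a submatrix of a circulant matrix generated by $2L$ input samples. The real and imaginary parts of the eigenvalues of this circulant are centered Gaussian variables of variance at most $2L$. A union bound gives $\|\mathbf X\|^2=O(L\ln L)$ outside an event of probability at most $L^{-200}$. By (15) and Hölder's inequality, this event contributes $O(c\sigma^2)$ to (26). Its complement contributes $O(c^2\sigma^2\ln L)$.

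For the matching lower bound, take the band constraints and $\mathbf e=\|\mathbf e\|\boldsymbol\psi$. By stationarity, $E\boldsymbol\beta_j=E[\mathbf x_n\xi_n]$, and (2) shows that $\mathbf P$ annihilates this vector. Applying (9) with $\mathbf J=\mathbf I$ and using (24), we get

$$0=\gamma^2\boldsymbol\varphi^\top E\boldsymbol\beta_j=\mathbf r^\top(E\mathbf d_n-\mathbf e)+O(c\gamma\sigma).$$

Thus $\boldsymbol\varphi^\top E\mathbf d_n=\theta\|\mathbf e\|+O(c\gamma\sigma)$. Together with (25) and (26), this proves our last result.

**Theorem 3.** *Assume A1, A2 and (4), and let $\sigma^2=\|\mathbf e\|^2+\eta$. The limits $\mathbf b_\infty=\lim_nE\mathbf d_n$ and $\mathrm{MSD}_\infty=\lim_nE\|\mathbf d_n\|^2$ exist. For all constraints,*

$$\|\mathbf b_\infty\|^2\le\theta^2\|\mathbf e\|^2+O\big(c(1+\theta^2)\sigma^2\big),$$

$$\mathrm{MSD}_\infty\le\theta^2\|\mathbf e\|^2+O\big([c(1+\theta^2)+c^2\ln L]\,\sigma^2\big).$$

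*If $k\ge4$, the band constraints with $\mathbf e=\|\mathbf e\|\boldsymbol\psi$ satisfy*

$$\mathrm{MSD}_\infty\ge\|\mathbf b_\infty\|^2\ge\theta^2\|\mathbf e\|^2-O\big(c(1+\theta^2)\sigma^2\big).$$

Suppose that $c\to0$, that $\theta$ is bounded away from zero, and that $\eta=O(\|\mathbf e\|^2)$. Then the two bias bounds agree asymptotically. The MSD bounds also agree if, in addition, $(\ln k)^2/\ln L\to\infty$.

## IV. Examples

*Validity of the independence theory.* Let $\mu L\to0$ with $\mu\ge L^{-4}$. For $\sigma=0$ and a unit initial deviation, (3) predicts the learning curve $\mathrm e^{-2\mu n}+O(c)$. By Theorem 1, this prediction has vanishing absolute error, uniformly in time, constraints and starting point, if and only if $\mu L\ln k\to0$. For necessity, take the band constraints and $n=\lfloor1/\mu\rfloor$.

*Correct constraints can be slower than no constraints.* Take the band constraints with $K=\lfloor L/2\rfloor$ and $\sigma=0$. Let $L\to\infty$ and $n=\lceil L(\ln L)^{3/4}\rceil$. By Theorem 2, the worst-case MSD at time $n$ is at least $1-o(1)$, whatever the step-size. By Theorem 1, the unconstrained algorithm with $\mu=1/(L\sqrt{\ln L})$ has MSD $o(1)$ at that time from every unit initial deviation. Projecting only its output gives a feasible estimate with no larger error. The loss is thus caused by applying the projection inside the recursion.

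*The steady-state prediction can fail without bound.* Take the same constraints, $\mathbf e=\boldsymbol\psi$, a fixed $\eta$ and $\mu=1/(L\sqrt{\ln L})$. This step-size is a vanishing fraction of the stability bound in [3], and the algorithm is mean-square stable for large $L$. The limit predicted by (3) is $O((\ln L)^{-1/2})$. Theorem 3 gives

$$\mathrm{MSD}_\infty=(1+o(1))\frac{\ln L}{4\pi^2}\longrightarrow\infty.$$

These examples are asymptotic. The factor $\ell$ exceeds one only for $k>535$, and we have not optimized the constants in the error terms.

## V. Conclusion

We showed that, on a white Gaussian delay line with small $\mu L$ and $\mu\ge L^{-4}$, the parameter $\theta=\mu L\ln\min\{K,L-K\}/(2\pi)$ governs the leading worst-case departure of the CLMS algorithm from its independence theory. The learning curve is stretched by $1+\theta^2$, and a mismatch $\mathbf e$ produces a bias of size $\theta\|\mathbf e\|$. Band constraints attain both values, and no constant step-size removes the resulting logarithmic delay.

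Our transient estimates have additive errors, so they do not determine the decay exponent as $n\to\infty$ at a fixed length. We also leave open whether the term $c^2\ln L$ can be removed from the steady-state upper bound.
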